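# The Optimal Coverage Exponent for Stochastic Programs with a Volume Expansion, Attained by Bootstrapping One Sample

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how fast the coverage error of a one-sided confidence interval for the optimal value of a stochastic program can decrease with the sample size $N$. Costs are bounded but need not be convex or continuous, and solutions need not be unique. We assume that the volume of the near-optimal set has an expansion in rational powers and logarithms to some order $\kappa>0$. A known exponent $\gamma\in[0,1]$ measures how closely near-optimal decisions agree in each scenario; $\gamma=0$ is always allowed. We construct a randomized one-sample bootstrap bound, within $O_P(N^{-1/2})$ of the optimal value, with coverage error $O(N^{-\omega+a})$ for every $a>0$, where $\omega=(1+\kappa)/(2-\gamma)-1/2$. No bound of this precision has a larger worst-case exponent. In particular, a single procedure is correct to every order whenever the feasible set is compact and subanalytic and the expected cost is continuous and subanalytic. The construction is not computationally practical.

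**Keywords** Stochastic programming · Bootstrap · Coverage error · Minimax rate · Mixed-integer recourse

**Mathematics Subject Classification** 90C15 · 62F40 · 62G15

## 1 Introduction

We consider inference on the optimal value

$$v^*=\inf_{x\in X}f(x),\qquad f(x):=\mathbb E F(x,u).\tag{1}$$

The feasible set $X$ and the cost $F$ are known. The law $P$ of $u$ is accessible only through an i.i.d. sample $u_1,\dots,u_N$. For Lipschitz costs, the normalized error of the sample average approximation converges in distribution to the minimum of a Gaussian process over the solution set [18, Chapter 5]. This limit does not tell us how quickly a confidence interval approaches its nominal level, which matters when each scenario comes from an expensive simulation.

Anitescu and Petra [1] raised this question and obtained coverage error $O(N^{-1+a})$ for every $a>0$. They use two samples and assume a unique nondegenerate solution and a Lipschitz Hessian of $f$. They leave open whether one sample suffices and whether two-stage programs with inequality constraints can be treated. He and Lam [11] later reached $O(N^{-3/2})$ for two-sided intervals, under conditions that include four derivatives of $F$ and a unique interior solution.

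Outside such regular cases, the results we know of are either of first order or conservative. The ordinary bootstrap can be inconsistent when solutions tie [6]. Subsampling is consistent for mixed-integer recourse [5], and softmax smoothing gives normal limits for policy values with tied actions [20]. Conservative finite-sample bounds exist for convex programs [7].

We determine the best exponent of the coverage error for bounded costs, under two conditions stated in §4. One says that the volume of $\{x:f(x)\le v^*+y\}$ has a power-logarithmic expansion with relative error about $y^\kappa$. The other says that decisions in this set have scenario costs within $O(y^{\gamma/2})$ of one another, for a known $\gamma\in[0,1]$. The exponent is

$$\omega=\frac{1+\kappa}{2-\gamma}-\frac12 .\tag{2}$$

Theorem 2 attains it with one sample, up to an arbitrarily small loss. Theorem 3 shows that no bound of precision $N^{-1/2}$ does better in the worst case. There are two main consequences.

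- If $X$ is compact and subanalytic and $f$ is continuous and subanalytic, the coverage error decreases faster than every power of $N$ (Theorem 4). No convexity, uniqueness, constraint qualification or growth condition is needed. Corollary 1 gives classes of two-stage programs with linear, quadratic or mixed-integer recourse to which this applies.
- If costs are Lipschitz and $f$ has Hölder smoothness $s>2$ and quadratic growth at a unique solution, with regular constraints, the optimal exponent is $(s-1)/2$ (Theorem 5). For $s=3$ this gives the rate of [1] with one sample and shows that its exponent cannot be improved uniformly.

Our method replaces $v^*$ by a smooth functional of $P$ built from the integrals $\int e^{-\beta f}$ at several values of $\beta$. Smoothing followed by extrapolation is a known idea [2, 16], and expansions of these integrals are familiar from singular learning theory [19]. Here the extrapolation is nonlinear, because logarithms may occur in the leading term. We then show that the iterated bootstrap keeps gaining accuracy while the functional is allowed to vary on scales almost as small as $N^{-1/2}$.

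## 2 Confidence Intervals

An upper confidence bound $U_N$ is computed from the sample, the known data of the program, and possibly independent random numbers. Its *coverage error* at level $\alpha\in(0,1)$ is $|\mathbb P(v^*\le U_N)-\alpha|$. It is *correct to order $k$* if this error is $O(N^{-k/2})$. Lower bounds are obtained by using the level $1-\alpha$.

Coverage alone is not a useful criterion, since a suitable random choice between $+\infty$ and $-\infty$ has no coverage error. We call $U_N$ a *root-$N$ bound* on a class of programs if there is an $L$ such that, for all large $N$ and every program in the class,

$$\mathbb P\big(|U_N-v^*|\le LN^{-1/2}\big)\ge 1/2.\tag{3}$$

We compare root-$N$ bounds by their worst coverage error over the class. Hall and Jing [9] studied worst-case coverage error for a mean.

**Notation:** $\Phi$, $\phi$ and $z_\alpha$ are the standard normal distribution function, density and $\alpha$-quantile. For a probability measure $Q$ we write $Qg=\int g\,dQ$, and $\hat Q$ is the empirical measure of $N$ independent draws from $Q$. Signed measures carry the total variation norm.

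## 3 Bootstrap Confidence Intervals

### 3.1 Iterated Bootstrap Bounds

Let $\theta$ be a real functional of a probability measure, and fix $\eta\in(0,1]$. All functionals are assumed measurable in the sample. Starting from $\theta_0=\theta$ and $c_0=0$, define for finitely supported $Q$

$$T_j=\sqrt N\big(\theta_j(\hat Q)-\theta_j(Q)\big),\qquad K_j(Q,y)=\mathbb E\,\Phi\Big(\frac{T_j+y}{\eta}\Big),$$

and then define $c_{j+1}$ and $\theta_{j+1}$ by

$$K_j\big(Q,c_{j+1}(Q)\big)=\alpha,\qquad \theta_{j+1}=\theta+N^{-1/2}c_{j+1}.\tag{4}$$

The root is unique, because $K_j(Q,\cdot)$ increases strictly and continuously from 0 to 1. After $k\ge1$ steps we report

$$U=\theta_k(\hat P)+N^{-1/2}\eta\zeta,\tag{5}$$

where $\zeta$ is an independent standard normal variable.

This is the additive bootstrap iteration of Hall and Martin [10], with a small added noise. It uses only nested resamples of the original sample.

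### 3.2 High Order Correctness

The classical analysis [8] concerns a fixed smooth function of finitely many means. Our functionals will be infinite-dimensional and will change with $N$. We therefore track their smoothness through the iteration, as Koltchinskii [14] does for bias reduction.

Call a functional $G$ *smooth* if it is $C^\infty$ on the convex hull of each finite set of probability measures, and each derivative $D^rG(Q)[\mu_1,\dots,\mu_r]$ is the integral of a bounded kernel against $\mu_1\otimes\dots\otimes\mu_r$. Let $|G|_r$ be the supremum of the absolute value of this derivative over all $Q$ and all $\mu_i$ of mass zero and norm at most one.

Let $1\le b\le\sqrt N$ and $\rho=b/\sqrt N$. A smooth functional $\theta$ is *$b$-smooth* if

$$|\theta|_r\le C_rb^{r-1},\qquad r\ge1.\tag{6}$$

Constants in this section may depend on $\alpha,\eta,k$, the $C_r$, and the order of a derivative or moment. They do not depend on $N$, $b$, $Q$ or the sample space.

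We write $G=\mathcal O(a)$ if $|G|_r\le Cab^r$ for every $r\ge0$. This says that $G/a$ has bounded derivatives in directions of norm $1/b$, so the product and chain rules apply in the usual way. Finally, set

$$\psi_Q(u)=D\theta(Q)[\delta_u-Q],\qquad \sigma^2(Q)=Q\psi_Q^2 .$$

**Lemma 1** *Let $\theta$ be $b$-smooth and $T=\sqrt N(\theta(\hat Q)-\theta(Q))$. Every moment of $T$ is bounded, and*

$$\Big\|T-N^{-1/2}\sum_i\psi_Q(u_i)\Big\|_{L^2}\le C\rho,\qquad \mathbb E|\sigma^2(\hat Q)-\sigma^2(Q)|\le C\rho .$$

*Proof* We interpolate as in [13], using the probability measures $Q_i=Q+N^{-1}\sum_{l\le i}(\delta_{u_l}-Q)$. Put $g_i(u)=D\theta(Q_i)[\delta_u-Q]$. Taylor's formula gives

$$\sqrt N\big(\theta(Q_i)-\theta(Q)\big)=N^{-1/2}\sum_{l\le i}g_{l-1}(u_l)+O(\rho).\tag{7}$$

The summands are bounded martingale differences. Azuma's inequality bounds all moments of (7), for every $i\le N$.

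Apply this conclusion, for fixed $u$, to the $b$-smooth functional $b^{-1}D\theta(\cdot)[\delta_u-Q]$. It gives $\|g_i(u)-\psi_Q(u)\|_{L^2}\le C\rho$. Since $u_l$ is independent of $Q_{l-1}$, the first inequality follows from (7) and the orthogonality of martingale differences.

Next, $\sigma^2(\hat Q)$ is the empirical variance of the numbers $g_N(u_i)$. We have $g_N(u_N)=g_{N-1}(u_N)+O(b/N)$. By symmetry, $\|g_N(u_i)-\psi_Q(u_i)\|_{L^2}\le C\rho$ for every $i$. These variables are bounded and $N^{-1/2}\le\rho$, which proves the second inequality. ∎

Differentiating an expectation with respect to the sampling law ordinarily costs a factor $\sqrt N$. The next lemma shows that for a centered statistic it costs only $b$.

**Lemma 2** *Let the sample space be finite, let $\theta$ be a vector of $b$-smooth functionals, and let $\Psi$ be a smooth function that has polynomial growth together with each of its derivatives. Then*

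$$Q\mapsto\mathbb E\,\Psi\big(\sqrt N(\theta(\hat Q)-\theta(Q))\big)$$

*is $\mathcal O(1)$. The constants depend on $\Psi$ only through its growth bounds.*

*Proof* By polarization and continuity, it suffices to bound the $r$th derivative at $s=0$ along a line $Q^s=Q+s\mu_*$ through an interior point of the simplex, with $\|\mu_*\|\le1$. Extend $\theta$ smoothly to all signed measures of mass one. Its derivatives will be evaluated only at probability measures.

For $\mu$ of mass zero, put

$$S(s,\mu)=\sqrt N\big(\theta(Q^s+\mu)-\theta(Q^s)\big),\qquad \Lambda=\Psi\circ S,$$

$$(\mathcal A_sg)(\mu)=\sum_uQ^s(u)\,g\Big(\mu+\frac{\delta_u-Q^s}{N}\Big).$$

The function to be differentiated is the restriction to $s_0=\dots=s_N=s$ of

$$\big(\mathcal A_{s_1}\cdots\mathcal A_{s_N}\Lambda(s_0,\cdot)\big)(0).$$

Consider a partial derivative of total order $r$ at the origin. Let $n$ be its order in $s_0$, and let $I$ be the set of $i\ge1$ for which $s_i$ is differentiated. There are at most $CN^j$ such derivatives with $|I|=j$. It is therefore enough to bound each one by $Cb^nN^{-|I|}$.

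The increment in $\mathcal A_s$ has mean zero, so

$$(\mathcal A_sg)(\mu)=g(\mu)+\frac1{N^2}\sum_uQ^s(u)\int_0^1(1-\tau)\,D^2g\Big(\mu+\tau\frac{\delta_u-Q^s}N\Big)[\delta_u-Q^s,\delta_u-Q^s]\,d\tau.\tag{8}$$

The first term does not depend on $s$. Hence any $s$-derivative of positive order at zero is a sum of boundedly many integrals of terms

$$N^{-l}D^lg\big(\mu+\tau(\delta_u-Q)/N\big),\qquad 2\le l\le r+2 .$$

The directions have norm at most 2, and the integrating measures in $(u,\tau)$ have bounded total variation.

For $i\notin I$, the operator $\mathcal A_0$ is an expectation over $u_i\sim Q$. Thus $\Lambda$ is differentiated only at points where

$$Q+\mu=\frac1N\sum_{i\notin I}\delta_{u_i}+\frac1N\sum_{i\in I}\big(\tau_i\delta_{u_i}+(1-\tau_i)Q\big).$$

For fixed $(u_i,\tau_i)_{i\in I}$, this is a probability measure within $2r/N$ of a copy of $\hat Q$.

At such a point, if $l\ge1$, then

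$$|\partial_s^nD_\mu^lS|\le C\sqrt N\,b^{n+l-1}\le Cb^nN^{l/2}.$$

If $l=0$, then $b^{-n}\partial_s^nS$ is the expression $S$ formed from the $b$-smooth functional $b^{-n}D^n\theta[\mu_*,\dots,\mu_*]$. Its moments are bounded by Lemma 1.

The chain rule and Hölder's inequality now give $\mathbb E|\partial_s^nD_\mu^l\Lambda|\le Cb^nN^{l/2}$. Each $i\in I$ therefore contributes a factor $N^{-l_i}N^{l_i/2}\le N^{-1}$, as required. ∎

**Theorem 1** *If $\theta$ is $b$-smooth, then for every $P$ the bound (5) satisfies*

$$|\mathbb P(\theta(P)\le U)-\alpha|\le C\rho^k,\tag{9}$$

$$\mathbb E\Big|\sqrt N\big(U-\theta(P)\big)-N^{-1/2}\sum_i\psi_P(u_i)-z_\alpha\sigma(P)\Big|\le C\rho+(1+|z_\alpha|)\eta.\tag{10}$$

*Proof* In the first two stages the sample space is finite.

**Smoothness of the corrections.** Suppose $c_j=\mathcal O(1)$. Then $\theta_j$ is $b$-smooth, so $T_j$ has bounded second moment. It follows that $c_{j+1}$ is bounded and that $\partial_yK_j$ is bounded away from zero on bounded sets of $y$. By Lemma 2, $K_j$ and all its $y$-derivatives are $\mathcal O(1)$, uniformly in $y$. Implicit differentiation of (4) gives $c_{j+1}=\mathcal O(1)$.

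**Gain from one iteration.** Suppose $c_j-c_{j-1}=\mathcal O(\rho^{j-1})$, which holds for $j=1$. Then $\theta'=(c_j-c_{j-1})/(b\rho^{j-1})$ is $b$-smooth. With $T'=\sqrt N(\theta'(\hat Q)-\theta'(Q))$ we have $T_j-T_{j-1}=\rho^jT'$, and so

$$(K_j-K_{j-1})(Q,y)=\rho^j\,\mathbb E\Big[\frac{T'}\eta\int_0^1\phi\Big(\frac{T_{j-1}+\tau\rho^jT'+y}{\eta}\Big)d\tau\Big].$$

By Lemma 2, this function and all its $y$-derivatives are $\mathcal O(\rho^j)$. Substituting $y=c_j(Q)$ gives

$$K_j(Q,c_j(Q))-\alpha=\mathcal O(\rho^j).$$

Moreover,

$$c_{j+1}-c_j=\frac{\alpha-K_j(Q,c_j)}{\int_0^1\partial_yK_j\big(Q,c_j+\tau(c_{j+1}-c_j)\big)\,d\tau}=\mathcal O(\rho^j),$$

because the denominator is $\mathcal O(1)$ and bounded away from zero. This completes the induction. The coverage probability under $Q$ equals $K_k(Q,c_k(Q))$, so (9) holds for finitely supported laws.

**General laws.** Let $P'$ be the empirical measure of $L$ draws from $P$. By the finite case,

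$$\Big|\mathbb E\,\Phi\Big(\sqrt N\big(\theta_k(\widehat{P'})-\theta(P')\big)/\eta\Big)-\alpha\Big|\le C\rho^k.$$

Let $L\to\infty$ with $N$ fixed. Lemma 1, applied with sample size $L$, gives $\theta(P')\to\theta(P)$ in probability. The unconditional law of $N$ draws from $P'$ tends to $P^{\otimes N}$ in total variation, since an index is repeated with probability at most $N^2/L$. This proves (9).

**Location of the bound.** Lemma 1 and Lindeberg's replacement argument give

$$K_0(Q,y)=\Phi\big(y/\sqrt{\sigma^2(Q)+\eta^2}\big)+O(\rho).$$

Hence $c_k(Q)=c_1(Q)+O(\rho)=z_\alpha\sqrt{\sigma^2(Q)+\eta^2}+O(\rho)$ for finitely supported $Q$. Taking $Q=\hat P$ and using both inequalities of Lemma 1 proves (10). ∎

### 3.3 Stability of the Iteration

We will apply Theorem 1 to a modification of the functional that is actually computed. Let $P^{(1)}=\hat P$, and let $P^{(l+1)}$ be the empirical measure of $N$ draws from $P^{(l)}$.

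**Lemma 3** *Let $\tilde\theta$ be $b$-smooth and let $\theta$ be arbitrary. Apply (4) to both, and set $e_j=\min(1,\sqrt N|\theta_j-\tilde\theta_j|)$. Then*

$$\mathbb Ee_k(\hat P)\le C\max_{1\le l\le k+1}\mathbb Ee_0(P^{(l)}).$$

*Proof* Since $\Phi$ is bounded and Lipschitz,

$$\sup_y|K_j-\tilde K_j|(Q,y)\le C\big(e_j(Q)+\mathbb Ee_j(\hat Q)\big).$$

Monotonicity and the lower bound on $\partial_y\tilde K_j$ give $|\tilde K_j(Q,y)-\alpha|\ge C^{-1}\min(1,|y-\tilde c_{j+1}(Q)|)$. Taking $y=c_{j+1}(Q)$, we obtain

$$e_{j+1}(Q)\le e_0(Q)+C\big(e_j(Q)+\mathbb Ee_j(\hat Q)\big).$$

Iterating this inequality proves the claim. ∎

## 4 Asymptotic Results for Stochastic Programs

Equip $X$ with a known probability measure $\nu$, such as normalized volume or counting measure. Write $\Delta=f-v^*$. For $\gamma\in[0,1]$ and $\kappa>0$ we make the following assumptions.

**[A0]** $F$ is jointly measurable and $|F|\le B$.

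**[A1]** There is a measurable $F_0$ with $|F_0|\le B$ and $PF_0=v^*$ such that, for all $x$ and $u$,

$$|F(x,u)-F_0(u)|\le B\Delta(x)^{\gamma/2}\qquad(0^0:=1).$$

**[A2]** There are integers $q\ge1$ and $d\ge0$, a number $\lambda\in\{0,1/q,2/q,\dots\}$, and polynomials $p_j$ with $p_0\ne0$ such that, for $\beta\ge3$,

$$\Big|\beta^\lambda\int e^{-\beta\Delta}d\nu-\sum_{0\le j\le q\kappa}\beta^{-j/q}p_j(\log\beta)\Big|\le B\beta^{-\kappa}(\log\beta)^d.\tag{11}$$

For an integer $m\ge1$, let $\mathcal C_m(\kappa,\gamma)$ be the class of programs satisfying these assumptions with the following bounds. The numbers $B,q,d,\lambda$, the degrees of the $p_j$, and the absolute values of their coefficients are at most $m$. The leading coefficient of $p_0$, which is necessarily positive, is at least $1/m$. These classes increase with $m$, and their union contains every program satisfying [A0]–[A2].

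**Discussion** For $\gamma=0$, [A1] follows from [A0] on taking $F_0=v^*$ and doubling $B$. If $F(\cdot,u)$ is uniformly Lipschitz and $\Delta(x)\ge c\|x-x^*\|^p$ at a solution $x^*$, with $p\ge2$, then [A1] holds with $F_0=F(x^*,\cdot)$ and $\gamma=2/p$.

Assumption [A2] concerns only the volume $V(y)=\nu\{\Delta\le y\}$, because

$$\int e^{-\beta\Delta}d\nu=\beta\int_0^\infty e^{-\beta y}V(y)\,dy.$$

This transform takes $y^a\log^n(1/y)$ to $\beta^{-a}$ times a polynomial in $\log\beta$ of degree $n$ with leading coefficient $\Gamma(a+1)$. Thus [A2] holds whenever, as $y\downarrow0$,

$$V(y)=y^\lambda\Big[\sum_{0\le j\le q\kappa}y^{j/q}\bar p_j(\log(1/y))+O\big(y^\kappa\log^d(1/y)\big)\Big],\qquad \bar p_0\ne0,\tag{12}$$

with polynomials $\bar p_j$.

Exact ties between solutions are allowed. Near ties between separated decisions can force $m$ to be large, in keeping with the impossibility results of [12].

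### 4.1 Extrapolating the Soft Minimum

Fix $m$ and $\gamma$. Until the last stage of the proof of Theorem 2, we consider programs in $\mathcal C_m(\kappa,\gamma)$ with $1/m\le\kappa\le m$. Constants, and the meaning of "large $N$", depend only on $m,\gamma,\alpha$ and, where relevant, the order of a derivative.

Set $J=(m+1)(m\cdot m!+1)$ and $R=2J+1$. For $\lambda\in\{0,1/m!,\dots,m\}$ define

$$W_\lambda(z)=\prod_{j=0}^{m\cdot m!}\big(z-R^{-\lambda-j/m!}\big)^{m+1}=\sum_{i=0}^Jw_{\lambda,i}z^i .$$

As in Prony's method, these coefficients annihilate every sequence $i\mapsto R^{-i(\lambda+j/m!)}p(i)$ with $0\le j\le m\cdot m!$ and $\deg p\le m$.

In $\mathbb R^{J+1}$, let $\mathbf 1=(1)_i$, $\mathbf r=(R^i)_i$ and $\ell^\lambda=(-i\lambda\log R)_i$.

**Lemma 4** *There is a smooth $H:\mathbb R^{J+1}\to\mathbb R$, with bounded derivatives of every positive order, such that:*

*a) $H(\ell+a\mathbf 1-t\mathbf r)=H(\ell)+t$ for all $\ell,a,t$.*

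*b) Each $\ell^\lambda$ has a neighborhood in which $\sum_iR^i|\partial_iH|\le3$, and in which $\sum_iw_{\lambda,i}e^{\ell_i}=0$ implies $H(\ell)=0$.*

*Proof* Consider the equation $\sum_iw_{\lambda,i}e^{\ell_i+R^it}=0$. At $\ell=\ell^\lambda$ it has the root $t=0$, where its $t$-derivative is $W_\lambda(R^{1-\lambda})>0$. The implicit function theorem gives a smooth local root $H_\lambda(\ell)$, which satisfies a) locally. The coefficients of $W_\lambda$ alternate in sign, so at $\ell^\lambda$

$$\sum_iR^i|\partial_iH_\lambda|=\frac{\sum_i|w_{\lambda,i}|R^{i(1-\lambda)}}{W_\lambda(R^{1-\lambda})}\le\Big(\frac{R+1}{R-1}\Big)^J=\Big(1+\frac1J\Big)^J<3 .$$

The linear function $H_{\rm lin}(\ell)=(\ell_0-\ell_1)/(R-1)$ also satisfies a). Hence $H_\lambda-H_{\rm lin}$ defines a smooth function near the image of $\ell^\lambda$ in $\mathbb R^{J+1}/\operatorname{span}(\mathbf 1,\mathbf r)$. These images are distinct, since $(i)_i$ is not in that span.

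Multiply these functions by cutoffs that have disjoint compact supports and equal one near the respective images. Adding their sum to $H_{\rm lin}$ gives $H$. ∎

We now specify the procedure. Put

$$\varepsilon=\frac1{32m^2},\qquad \beta=N^{(1-4\varepsilon)/(2-\gamma)},\qquad k=\frac{m+1}\varepsilon,\qquad\eta=\frac1m,\tag{13}$$

and define

$$\theta(Q)=\frac{H(\ell(Q))}{\beta},\qquad \ell_i(Q)=\log\int\exp\big(-R^i\beta\,QF(x,\cdot)\big)\,\nu(dx).\tag{14}$$

The *bound of index $m$* is (5) for this functional and these parameters.

**Lemma 5** *For large $N$,*

$$|\theta(P)-v^*|\le C\beta^{-1-\kappa}(\log\beta)^m,\qquad \sum_iR^i|\partial_iH(\ell(P))|\le3.$$

*Proof* Let $G(\beta)$ be the sum in (11). Uniformly over the class, $G(\beta)$ is bounded below by a positive constant for large $\beta$, and $G(R^i\beta)/G(\beta)\to1$. Define

$$\bar\ell_i=\log\big((R^i\beta)^{-\lambda}G(R^i\beta)\big).$$

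Then $\bar\ell-\bar\ell_0\mathbf 1\to\ell^\lambda$. Since $q$ divides $m!$, the annihilation property gives $\sum_iw_{\lambda,i}e^{\bar\ell_i}=0$. Lemma 4 therefore gives $H(\bar\ell)=0$.

By (11),

$$\ell(P)=\bar\ell-\beta v^*\mathbf r+O\big(\beta^{-\kappa}(\log\beta)^m\big).$$

The first claim follows from Lemma 4 a) and the Lipschitz continuity of $H$. The second follows from b), because $\nabla H$ is invariant under translations by multiples of $\mathbf 1$ and $\mathbf r$. ∎

### 4.2 A Locally Equivalent Smooth Functional

When $\gamma>0$, the parameter $\beta$ can exceed $\sqrt N$, and (14) need not satisfy (6) at measures far from $P$. We modify it there, for the analysis only.

By [A1] we can write

$$F(x,u)=F_0(u)+\Delta(x)+\Delta(x)^{\gamma/2}\xi(x,u),\qquad |\xi|\le2m,\quad P\xi(x,\cdot)=0.$$

Set $b_0=\beta^{1-\gamma/2}=N^{1/2-2\varepsilon}$, $y(x)=\beta\Delta(x)$ and $d_Q(x)=b_0\,Q\xi(x,\cdot)$. Lemma 4 a) gives

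$$\theta(Q)=QF_0+\beta^{-1}H\big((\log Z_i(Q))_i\big),\qquad Z_i(Q)=\int e^{-R^i(y+y^{\gamma/2}d_Q)}d\nu.\tag{15}$$

Fix a smooth compactly supported $\chi$ with $\chi(t)=t$ on $[-1,1]$ and $|\chi(t)|\le\min(|t|,2)$. Define $\tilde Z_i$ and $\tilde\theta$ by replacing $d_Q$ with $\chi(d_Q)$ in (15). Since $d_P=0$, we have $\tilde\theta(P)=\theta(P)$.

**Lemma 6** *For large $N$, the functional $\tilde\theta$ is $b$-smooth with $b=N^{1/2-\varepsilon}$. In the notation of Lemma 3,*

$$\mathbb Ee_0(P^{(l)})\le\exp(-N^{\varepsilon}),\qquad 1\le l\le k+1.$$

*Proof* Let $\pi_{i,Q}$ be the probability measure obtained by normalizing the integrand of $\tilde Z_i(Q)$. Since $2y^{\gamma/2}\le y/2+2$,

$$y/2-2\le y+y^{\gamma/2}\chi(d_Q)\le2y+2 .$$

Applying [A2] at $2R^i\beta$ therefore gives, for every $Q$,

$$\tilde Z_i(Q)\ge C^{-1}\beta^{-m},\qquad \pi_{i,Q}\{y>t\}\le C\beta^me^{-t/2}.\tag{16}$$

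In particular, the $r$th moment of $y$ under $\pi_{i,Q}$ is $O(\log^rN)$.

A $Q$-derivative of order $l\ge1$ of the exponent in $\tilde Z_i$ is bounded by $Cy^{\gamma/2}b_0^l$. Differentiation under the integral, which also supplies the required kernels, gives $|\log\tilde Z_i|_r\le C(b_0\log N)^r$ for $r\ge1$. Since $\beta\ge b_0$, for $r\ge2$ we obtain

$$|\tilde\theta|_r\le Cb_0^{r-1}\log^rN\le Cb^{r-1}.$$

For $r=1$, use instead that $\beta^{-1}b_0y^{\gamma/2}=\Delta^{\gamma/2}$ is bounded. This proves (6).

The integrands of $Z_i$ and $\tilde Z_i$ differ only where $|d_Q|>1$. Since $\gamma\le1$, we have $y^{\gamma/2}|d_Q|-y\le d_Q^2$ there. Thus

$$|Z_i(Q)-\tilde Z_i(Q)|\le\int_{\{|d_Q|>1\}}\exp(R^Jd_Q^2)\,d\nu .$$

For fixed $x$, the variable $d_{P^{(l)}}(x)$ is a sum of $lN$ martingale differences, each bounded by $4mb_0/N$. Azuma's inequality gives

$$\mathbb P\big(|d_{P^{(l)}}(x)|>t\big)\le2\exp(-cN^{4\varepsilon}t^2).$$

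By Fubini's theorem, $\mathbb E|Z_i-\tilde Z_i|(P^{(l)})\le C\exp(-c'N^{4\varepsilon})$.

Finally, $H$ is Lipschitz and $\min(1,|\log(Z/\tilde Z)|)\le2|Z-\tilde Z|/\tilde Z$. With (16), this gives $e_0\le C\sqrt N\beta^m\sum_i|Z_i-\tilde Z_i|$, and the claim follows. ∎

Differentiating at $P$, where $\chi'(0)=1$, shows that the influence function of $\tilde\theta$ is

$$\psi_N(u)=\sum_ia_i\int\big(F(x,u)-f(x)\big)\,\pi_{i,P}(dx),\qquad a_i=-R^i\partial_iH(\ell(P)).\tag{17}$$

Lemmas 4 and 5 give $\sum_ia_i=1$ and $\sum_i|a_i|\le3$.

### 4.3 Coverage of the Optimal Value

We can now state the first half of our main result.

**Theorem 2** *Fix $\alpha\in(0,1)$ and $\gamma\in[0,1]$. There is a sequence $m(N)\to\infty$, depending only on $\alpha$ and $\gamma$, such that the bound $U_N$ of index $m(N)$ has the following properties. For all $\kappa>0$, $M\ge1$ and $a>0$, uniformly over $\mathcal C_M(\kappa,\gamma)$,*

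$$\mathbb P(v^*\le U_N)=\alpha+O(N^{-\omega+a}),\tag{18}$$

*with $\omega$ given by (2), and*

$$\sqrt N(U_N-v^*)=N^{-1/2}\sum_i\psi_N(u_i)+z_\alpha(P\psi_N^2)^{1/2}+o_P(1),\tag{19}$$

*where $P\psi_N=0$ and $|\psi_N|\le6M$ for large $N$. In particular, $U_N$ is a root-$N$ bound on this class.*

*If $\|F(x,\cdot)-F_0\|_{L^2(P)}\to0$ as $\Delta(x)\to0$, which is automatic for $\gamma>0$, then $\psi_N\to F_0-v^*$ in $L^2(P)$.*

When the last condition holds with $F_0=F(x^*,\cdot)$, the bound agrees to first order with the normal bound computed at the true solution $x^*$.

*Proof* The proof has three stages.

**Coverage at a fixed index.** Let $U$ be the bound of index $m$. Its coverage probability is

$$\mathbb E\,\Phi\big(\sqrt N(\theta_k(\hat P)-v^*)/\eta\big).$$

Replacing $\theta_k$ by $\tilde\theta_k$ changes this by at most $C\exp(-N^\varepsilon)$, by Lemmas 3 and 6. Replacing $v^*$ by $\theta(P)=\tilde\theta(P)$ changes it by at most

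$$C\sqrt N\beta^{-1-\kappa}\log^mN\le CN^{-\omega+1/(4m)}\log^mN,$$

by Lemma 5 and (13). After both replacements, Theorem 1 applies with $\rho=N^{-\varepsilon}$ and gives the error $C\rho^k=CN^{-m-1}$. Since $\omega<m+1$, the total error is at most $N^{-\omega+1/(3m)}$ for large $N$.

**Location at a fixed index.** Let $\mathcal R$ be the remainder in (19) for $U$. Since $\omega\ge\kappa/2\ge1/(2m)$, the bias bound above tends to zero. The same two replacements and (10) give, for large $N$,

$$\mathbb E\min(1,|\mathcal R|)\le(2+|z_\alpha|)/m.$$

For large $N$ we also have $\sum_i|a_i|\le3$ and, by (16), $\pi_{i,P}\{\Delta>1/m\}\le1/m$ for every $i$.

**Letting the index grow.** Choose strictly increasing $N_m$ such that all these statements hold for $N\ge N_m$, all $\kappa\in[1/m,m]$, and all programs in $\mathcal C_m(\kappa,\gamma)$. Let $m(N)$ be the largest $m$ with $N_m\le N$, or 1 if there is none.

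The classes are nested, so (18) and (19) follow. Formula (17) gives the bound on $\psi_N$, and Chebyshev's inequality then gives (3). Formula (17) also yields

$$\|\psi_N-(F_0-v^*)\|_{L^2}\le3\max_i\int\|F(x,\cdot)-F_0\|_{L^2}\,\pi_{i,P}(dx),$$

which tends to zero under the final hypothesis. ∎

### 4.4 Optimality of the Exponent

The lower bound uses priors with matching moments, a device from functional estimation [15]. In our application their optimal values differ by much less than $N^{-1/2}$.

Let $u=(u^0,\dots,u^n)$ consist of independent signs with mean vector $\mu$. Consider costs $F=u^0+F_1(x,u^1,\dots,u^n)$, where $F_1$ may depend on $N$. Increasing $\mu_0$ by $t$ increases $v^*$ by $t$.

**Lemma 7** *Fix $n$, $D$, $L$ and $\epsilon>0$. Let $\Pi_0,\Pi_1$ be finitely supported priors on $\{\|\mu\|_\infty\le N^{-1/2-\epsilon}\}$ with the same moments of degree less than $D$. Suppose $v^*=0$ under $\Pi_0$ and $v^*=\delta\in(0,N^{-1/2}]$ under $\Pi_1$.*

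*Consider the programs obtained from their supports by shifting $\mu_0$ by $t$, with $|t|\le LN^{-1/2}$. If a bound $U$ satisfies (3) on these programs, then for large $N$ its worst coverage error $\mathcal E$ on them satisfies*

$$\mathcal E\ge c\sqrt N\,\delta-CN^{-\epsilon D}.$$

*Proof* Let $\mathbb Q_{j,t}$ be the law of the sample under $\Pi_j$ shifted by $t$.

An $r$th derivative in $\mu$ of the probability mass function of the sample has $\ell_1$ norm $O(N^{r/2})$. Indeed, divided by the mass function, it is a sum of $O(N^r)$ bounded, mutually orthogonal products of centered scores. Taylor's formula and the matching moments give

$$\|\mathbb Q_{0,t}-\mathbb Q_{1,t}\|\le CN^{-\epsilon D}.$$

The coverage bounds give $\mathbb Q_{0,t}(U\ge t)\le\alpha+\mathcal E$ and $\mathbb Q_{1,t}(U\ge t+\delta)\ge\alpha-\mathcal E$. Therefore

$$\mathbb Q_{0,t}(t\le U<t+\delta)\le2\mathcal E+CN^{-\epsilon D}.$$

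Let $\Omega$ be the event that the sample mean of $u^0$ is at most $4N^{-1/2}$ in absolute value. Chebyshev's inequality gives $\mathbb Q_{0,0}(\Omega)\ge7/8$. On $\Omega$, the likelihood ratio between any two of the values of $\mu_0$ in use is bounded by a constant depending on $L$. Hence

$$\mathbb Q_{0,0}(\Omega,\ t\le U<t+\delta)\le C(\mathcal E+N^{-\epsilon D}).$$

Cover $[-LN^{-1/2},LN^{-1/2}]$ by at most $(2L+1)/(\sqrt N\delta)$ such intervals. By (3), their probabilities on $\Omega$ sum to at least $3/8$. This proves the claim. ∎

**Theorem 3** *For every $\kappa>0$ there is an $M$ with the following property. For all $\gamma\in[0,1]$ and $a>0$, every root-$N$ bound on $\mathcal C_M(\kappa,\gamma)$, randomized or not, satisfies*

$$\sup_{\mathcal C_M(\kappa,\gamma)}|\mathbb P(v^*\le U_N)-\alpha|\ge N^{-\omega-a}$$

*for all large $N$.*

*Proof* Fix $\epsilon>0$ and $D\ge2$, and define $h$ by $Dh^{1-\gamma/2}=N^{-1/2-\epsilon}$. Take $X=[0,1]$ with Lebesgue measure, and set

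$$F(x,u)=\begin{cases}u^0+h^{\gamma/2}u^i+x-(i-1)h,&(i-1)h\le x<ih,\quad 1\le i\le D,\\ u^0+x,&x\ge Dh.\end{cases}$$

**The priors.** Let $p(z)=z(z-1)\cdots(z-D+1)$ and $\delta=c_Dh^{1+\kappa}$. The roots of $p$ are simple. For small $c_D>0$, the roots of $p(z)-p(\delta/h)$ are therefore real and within $h^\kappa/D$ of those of $p$, and the smallest is $\delta/h$.

Under both priors, let $\mu_0=0$ and let $(\mu_1,\dots,\mu_D)$ be $h^{1-\gamma/2}$ times a uniformly random permutation of a list of roots. Use the roots of $p$ for $\Pi_0$, and those of $p-p(\delta/h)$ for $\Pi_1$. The optimal values are $0$ and $\delta$.

A moment of degree less than $D$ is a symmetric polynomial of that degree in the roots. It does not involve the constant coefficient of the polynomial, so these moments agree under the two priors.

**Membership in the class.** Under $\Pi_0$ we have $V(y)=\min(y,1)$. Under $\Pi_1$ and for large $N$, we have $V(y)=y$ for $y\le h/2$, and $|V(y)-\min(y,1)|\le2h^{1+\kappa}$ for all $y$. In both cases,

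$$|V(y)-\min(y,1)|\le2(2y)^{1+\kappa}.$$

Thus [A2] holds with $\lambda=1$, $p_0=1$ and a constant depending only on $\kappa$.

For [A1], let $F_0=u^0+h^{\gamma/2}u^{i_*}$, where $i_*$ is the cell with the smallest mean. On that cell, $F-F_0=\Delta$. Elsewhere, $\Delta\ge h/2$ and $|F-F_0-\Delta|\le4h^{\gamma/2}$. Since $\Delta\le1$, we get $|F-F_0|\le7\Delta^{\gamma/2}$ everywhere. Shifting $\mu_0$ affects none of these estimates.

**Conclusion.** The quantity $\sqrt N\delta$ is a constant multiple of $N^{-\omega-2\epsilon(1+\kappa)/(2-\gamma)}$. Choose $\epsilon$ with $2\epsilon(1+\kappa)<a$, then $D$ with $\epsilon D>\omega+a$, and apply Lemma 7. ∎

## 5 Classes of Problems

### 5.1 Subanalytic and Two-Stage Programs

Here "subanalytic" means globally subanalytic, as in [3]. This class contains semialgebraic functions and restrictions of analytic functions to compact semialgebraic sets. It is closed under composition and arithmetic operations. We use two published facts.

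- In a subanalytic family of bounded sets of dimension at most $n$, the $n$-dimensional volume is a polynomial in finitely many subanalytic functions of the parameter and logarithms of positive such functions [4].
- A subanalytic function of one variable has a convergent Puiseux expansion at $0^+$. This is the one-variable case of the preparation theorem [3, Theorem 2.4].

A compact subanalytic set $X$ is a finite disjoint union of subanalytic manifolds, possibly of different dimensions. Let $\nu$ be the normalized sum of their volume measures.

**Theorem 4** *Assume [A0]. Let $X$ be compact and subanalytic, and let $f$ be continuous and subanalytic on $X$. Then the bound of Theorem 2, with $\gamma=0$ and this $\nu$, satisfies*

$$\mathbb P(v^*\le U_N)=\alpha+O(N^{-k})\quad\text{for every }k,\qquad U_N-v^*=O_P(N^{-1/2}).$$

*Proof* Apply the first fact to the intersection of $\{\Delta\le y\}$ with each manifold. The logarithm of a positive Puiseux series is a multiple of $\log y$ plus a Puiseux series. By the second fact, $V(y)$ is therefore, for small $y>0$, a polynomial in $\log(1/y)$ whose coefficients are convergent Puiseux series.

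The set $\{\Delta<y\}$ is nonempty and relatively open, so $V(y)>0$ and the expansion is not zero. Its smallest exponent is nonnegative because $V$ is bounded. Thus (12) holds for every $\kappa$. The procedure in Theorem 2 does not depend on $\kappa$, and the result follows. ∎

The hypothesis concerns the expected cost $f$. The following conditions on the data ensure it.

**Corollary 1** *The conclusion of Theorem 4 holds under these conditions:*

*a) $X$ is compact and semialgebraic. Some variables may be integer.*

*b) $P$ is a finite mixture of laws, each carried by a polytope of some dimension and having a density that is analytic near that polytope. Point masses are allowed.*

*c) There are finitely many polynomials in $(x,u)$, affine in $u$, such that $F$ equals a polynomial on each subset of $X\times\operatorname{supp}P$ where their signs are fixed.*

*d) $f$ is continuous on $X$.*

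*Proof* The cost is bounded on $X\times\operatorname{supp}P$. Fix a mixture component and a sign pattern. For given $x$, the corresponding values of $u$ form, up to a null set, a polytope with a bounded number of vertices. Listed lexicographically, the vertices are semialgebraic functions of $x$.

There are finitely many possible triangulations on these vertices, and the validity of each is a semialgebraic condition on $x$. So $X$ splits into finitely many semialgebraic pieces, on each of which one triangulation works.

The integral over a simplex with vertices $a_0,\dots,a_n$ equals its volume times the average of the integrand at $\sum_lt_la_l$, with $t$ in the standard simplex. The volume is semialgebraic in the vertices. The average is analytic in $(x,a_0,\dots,a_n)$ near a compact semialgebraic set containing all relevant values. Hence $f$ is subanalytic. ∎

For example, let

$$F(x,u)=c(x)+\mathcal Q\big(h(u)-T(u)x\big),$$

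with $c$ polynomial and $h,T$ affine in $u$. Suppose $\mathcal Q$ is finite at these arguments and is the value, as a function of the right-hand side, of a linear program or a convex quadratic program with linear constraints. Then $\mathcal Q$ is continuous on its domain and piecewise linear-quadratic on polyhedra [17, Chapters 10–11], so c) and d) hold.

For mixed-integer linear recourse with bounded integer variables, $\mathcal Q$ is a minimum of finitely many polyhedral functions, so c) holds. Condition d) then holds if $h(u)-T(u)x$ has a density for every $x$, since the discontinuities of $\mathcal Q$ lie in finitely many hyperplanes.

Both test problems of [1], restricted to compact boxes, satisfy Corollary 1. This includes the refinery model with second-stage inequalities, which the theory of [1] does not cover.

### 5.2 Programs of Finite Smoothness

For $s>2$, let $\mathcal H^s$ consist of functions whose derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$. Thus $\mathcal H^3$ means a Lipschitz Hessian.

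Let $\mathcal S_s$ be the class of programs on $[-1,1]$, with uniform $\nu$, whose cost is

$$F(x,u)=u^0-u^1x+x^2/2+r(x),\qquad\|r\|_{\mathcal H^s}\le1/4,$$

where $u^0,u^1$ are independent signs with means in $[-1/2,1/2]$. These programs are strongly convex and have interior solutions.

**Theorem 5** *Assume [A0]. Let $X\subset\mathbb R^n$ be compact, let $F(\cdot,u)$ be uniformly Lipschitz, and suppose $\Delta(x)\ge c\|x-x^*\|^2$ on $X$ for a solution $x^*$. Suppose that near $x^*$:*

- *$f$ and the constraint functions defining $X$ are in $\mathcal H^s$;*
- *the active constraint gradients are linearly independent;*
- *$\nu$ is a positive multiple of the volume measure on $X$.*

*Then the bound of Theorem 2 with $\gamma=1$ has coverage error $O(N^{-(s-1)/2+a})$ for every $a>0$. This estimate holds uniformly over $\mathcal S_s$.*

*Conversely, for every $a>0$, every root-$N$ bound on $\mathcal S_s$ has worst coverage error at least $N^{-(s-1)/2-a}$ for all large $N$.*

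*Proof* **Upper bound.** Assumption [A1] holds with $\gamma=1$. We verify [A2] with $\kappa=(s-2)/2$, for which $\omega=(s-1)/2$.

An $\mathcal H^s$ chart identifies $X$ near $x^*$ with a neighborhood of zero in a product of lines and half-lines. In this chart $\nu$ has a positive density of Hölder smoothness $s-1$. Let $z''$ collect the half-line coordinates in which the derivative of $\Delta$ at zero is positive, and let $z'$ collect the rest. By optimality, the derivatives in $z'$ vanish.

Combining $\Delta\ge c\|z''\|-C\|z\|^2$ with quadratic growth gives

$$\Delta\ge c'(\|z''\|+\|z'\|^2)$$

near zero. Put $t=\beta^{-1/2}$ and $z=(tw',t^2w'')$. Taylor's formula gives

$$\beta\Delta=\Delta_0(w)+t\,\Delta_1(t,w)+O(t^{s-2}\|w\|^s),$$

where $\Delta_0,\Delta_1$ are polynomials and $\Delta_0(w)\ge c'(\|w''\|+\|w'\|^2)$.

The part of $\int e^{-\beta\Delta}d\nu$ outside $\{\|w\|\le\log^2\beta\}$ is smaller than every power of $1/\beta$. Inside, expand the exponential and the density in powers of $t$. The remainder is $O(t^{s-2}\log^d\beta)$ for some $d$. The coefficients are polynomials times $e^{-\Delta_0}$, whose integrals extend to the whole cone with negligible error.

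This proves (11) with $q=2$, $\lambda=\frac12\dim z'+\dim z''$ and a positive constant $p_0$. The constants are uniform over $\mathcal S_s$.

**Lower bound.** Fix $\epsilon>0$ and $D$, and put $h=N^{-1/2-\epsilon}/(2D)$. The binomial coefficients $\binom{2D}{l}$, normalized separately over even and odd $l$, define two laws on $\{0,\dots,2D\}$. They have the same moments of degree less than $2D$, since the $2D$th finite difference annihilates such polynomials.

Set $\mu_1=hl$ and $\mu_0=\mu_1^2/2$. The resulting two priors on $\mu$ have the same moments of degree less than $D$. Take

$$r(x)=\delta\sin^2\Big(\frac{\pi x}{2h}\Big),\qquad\delta=c_sh^s,$$

with $c_s$ small enough that $\|r\|_{\mathcal H^s}\le1/4$.

Since $r'(hl)=0$ and $f$ is strongly convex, the solution is $x=hl$. The optimal value is $0$ for even $l$ and $\delta$ for odd $l$. Lemma 7 gives worst error at least

$$cN^{-(s-1)/2-\epsilon s}-CN^{-\epsilon D}.$$

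Choose $\epsilon<a/s$ and then $D$ large. ∎

The theorem requires neither strict complementarity nor differentiability of the scenario cost.

## 6 Conclusions

For bounded costs satisfying [A1] and [A2], we have determined the optimal worst-case exponent of the one-sided coverage error among root-$N$ bounds. Bootstrapping one sample attains it up to an arbitrarily small loss. Under the hypotheses of §5, this answers both questions left open in [1]. It also shows that ties, degeneracy, integer variables and second-stage inequalities do not by themselves limit the order of correctness.

The results have several limitations. The bound is randomized, and a positive $\gamma$ must be known in order to be used. The upper and lower bounds leave a gap of $N^{o(1)}$. The lower bounds concern the worst case over a class, not each individual program. The constants in Theorem 4 depend on the program and deteriorate near ties.

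Most importantly, the procedure requires integration over $X$ and deeply nested resampling, and its constants are very large. We report no simulations and make no claim about small samples. Whether the exponent (2) can be attained at a practical computational cost remains open.
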